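\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,natbib,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bx}{\bm x}
\newcommand{\bp}{\bm p}
\newcommand{\bq}{\bm q}
\newcommand{\bh}{\bm h}
\newcommand{\bg}{\bm g}
\newcommand{\bu}{\bm u}
\newcommand{\bv}{\bm v}
\newcommand{\bw}{\bm w}
\newcommand{\bN}{\bm N}
\newcommand{\bQ}{\bm Q}
\newcommand{\bZ}{\bm Z}
\newcommand{\bl}{\bm\lambda}
\newcommand{\bz}{\bm\zeta}
\newcommand{\bxi}{\bm\xi}
\newcommand{\cP}{\mathcal P}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\Vs}{V^{\mathrm{sta}}}
\newcommand{\Vd}{V^{\mathrm{dyn}}}
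\newcommand{\Va}{V^{\mathrm{av}}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\tr}{tr}

\title{The Value of Dynamic Pricing under Economies of Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the multiproduct pricing problem of Hikima and Takeda, a seller posts one price vector, $m$ buyers choose according to a logit model, and the seller pays a nonlinear cost of the realized sales.
We ask how much more the seller could earn by repricing as the sales come in.
Under a binding capacity, the gain is known to be of order $\sqrt m$.
We show that under economies of scale it is only logarithmic, and we determine it up to an additive constant.
The largest gain over all concave nondecreasing costs is $\frac{\kappa}{2}\ln m-\kappa\ln\ln m+O(1)$, where $\kappa$ is the maximum revenue per buyer plus the sum of the inverse price sensitivities.
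If the cost has $K$ affine pieces, the gain is at most $\theta\ln K$ for any numbers of buyers and products, where $\theta$ does not exceed the highest revenue-maximizing price.
This bound is asymptotically attained for every $K$.
If only $L$ price changes are allowed, the largest gain is $(L\theta+o(1))\ln\ln m$.
The proofs also extend the classical deterministic upper bound of revenue management to arbitrary continuous nondecreasing costs, with the best possible additive correction.
\end{abstract}

\section{Introduction}
The cost of serving demand is rarely proportional to its size.
Setup costs, quantity discounts, and shared transport make the marginal cost fall as sales grow.
\citet{HT} included such effects in a multiproduct pricing problem with decision-dependent uncertainty.
In their model, $m$ buyers make independent logit choices among $n$ products, and the cost is a nonlinear function of the \emph{realized} sales.
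They developed a stochastic gradient method for selecting a price vector.

Their formulation shows the same prices to every buyer.
This loses nothing when the cost is linear.
With economies of scale, however, the seller has a reason to react: a run of early sales makes a low marginal cost more likely, which justifies a price cut, which brings further sales.
How much profit does the static formulation give up?

The existing theory does not answer this question.
It compares static and dynamic prices through the deterministic problem in which demand is replaced by its average.
For capacities and convex costs, that problem bounds every policy from above, and static prices fall short by $O(\sqrt m)$.
For concave costs, Jensen's inequality points the other way, so the deterministic value is a \emph{lower} bound.
Since sales still fluctuate on the scale $\sqrt m$, one might expect a gain of that order.

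We show that the gain is much smaller, and we find its worst-case size in three settings.
Let $\gamma_i$ be the price sensitivity of product $i$, let $\pi^*$ be the maximum expected revenue from one buyer, and let $\kappa:=\pi^*+\sum_i1/\gamma_i$.
A second constant $\theta$, defined in Section~\ref{sec:pre}, is at most the highest revenue-maximizing price and equals it when the sensitivities are equal.
\begin{itemize}
\item For concave costs with $K$ affine pieces, the gain never exceeds $\theta\ln K$, and its worst case converges to $\theta\ln K$ as $m\to\infty$ (Theorem~\ref{thm:K}).
\item For general concave costs, the worst case is $\frac\kappa2\ln m-\kappa\ln\ln m+O(1)$ (Theorem~\ref{thm:main}).
\item With $L$ price changes, the worst case is $(L\theta+o(1))\ln\ln m$. If the times of the changes are fixed in advance, it is bounded in $m$ (Theorem~\ref{thm:L}).
\end{itemize}

The analysis starts from the observation that one cost function, a monotone envelope of the revenue function, is extremal for all policies at once.
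Under this cost, profit takes the form of the regret in a prediction problem.
For logit demand, the prediction problem splits into Poisson-type problems in which the number of non-purchases serves as the clock.
This gives the exact constant $\kappa$ even when the sensitivities differ.

\paragraph{Notation}
Bold symbols denote vectors, and inequalities between vectors are componentwise.
Let $\Delta:=\{\bp\in\R^n\mid\bp\ge\bm0,\ \sum_ip_i\le1\}$, with interior $\Delta^\circ$.
We write $p_0:=1-\sum_{i=1}^np_i$ for a point $\bp\in\Delta$, and $h_0:=-\sum_{i=1}^nh_i$ for a direction $\bh$.
Let $H(\bp):=-\sum_{i=0}^np_i\ln p_i$ and $\KL(\bq\|\bp):=\sum_{i=0}^nq_i\ln(q_i/p_i)$, with $0\ln0=0$.
The entropy of a random variable is $\Ent(\cdot)$, and mutual information is $I(\cdot\,;\cdot)$.
Asymptotic statements refer to $m\to\infty$ with the demand parameters fixed.

\section{Related Works}
\subsection{Static and Dynamic Pricing}
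\citet{GvR94,GvR97} established the deterministic upper bound and the $O(\sqrt m)$ loss of static prices for limited inventories.
When the inventory binds, static prices do lose this much, whereas re-solving loses $O(\ln m)$ against the deterministic value \citep{Jasin} and $O(1)$ against the optimal policy in nondegenerate cases \citep{WW}.
Multiplicative guarantees are known for limited supply \citep{DFK}, reusable resources \citep{ES}, and increasing marginal costs \citep{BGMS}.
In all of these models, a sale makes later sales less attractive.

For decreasing marginal costs, \citet{Spence} observed in a deterministic learning-curve model that a firm without discounting should act on its final marginal cost.
\citet{AA} compared group buying with posted prices under scale economies.
The closest stochastic model that we know is that of \citet{DHW}, who control sales effort under an all-or-nothing target.
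Their terminal payoff has a jump, and static control loses at least the square-root order.
To our knowledge, no sharp comparison of static and dynamic prices was known for concave costs of realized demand.

\subsection{Related Techniques}
\paragraph{Small-noise control.}
\citet{CD} and \citet{CG} proved that the vanishing viscosity error for uniformly convex Hamilton--Jacobi equations is $O(\varepsilon\ln(1/\varepsilon))$, improving the classical $O(\sqrt\varepsilon)$.
With $\varepsilon=1/m$, this is the diffusion analogue of the order $\ln m$ in Theorem~\ref{thm:main}, and the proof of \citet{CD} also uses entropy.
These results concern uncontrolled Brownian noise and Lipschitz terminal data.
Our noise is discrete, depends on the prices, and can degenerate, and our costs need not be Lipschitz.
We also obtain the exact leading constant and the second-order term.

\paragraph{Sequential prediction.}
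We borrow several ideas from this field.
\citet{AABR} expressed minimax regret as a Jensen gap over stochastic processes; formula \eqref{eq:R} below is a pricing version of that gap.
Bounds proportional to $\ln K$ for mixable losses are due to \citet{Vovk} and \citet{HKW}, and our $\theta$ is the curvature ratio by which \citet{vERW} characterize mixability.
Bounding regret by the entropy of the best decision is an idea of \citet{RVR}.
The forecasts in Lemma~\ref{lem:path} adapt the add-one-half rule of \citet{KT}, and a negative $\ln\ln$ term appears in the minimax regret for square loss \citep{TW}.
Lower bounds by Bayesian mixtures are standard in this literature.
Our contributions are the reduction from pricing, the sharp analysis of the resulting constrained logit loss, and the law for limited price changes.

\section{Optimization Problem}
\subsection{Problem Definition}
We use the demand model of \citet[Section 3.3.1]{HT}.
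A buyer who faces prices $\bx\in\R^n$ purchases product $i\in\{1,\dots,n\}$ with probability
\[
p_i(\bx)=\frac{e^{\gamma_i(\alpha_i-x_i)}}{a_0+\sum_{j=1}^ne^{\gamma_j(\alpha_j-x_j)}}
\]
and otherwise purchases nothing. Here, $\alpha_i\in\R$ and $\gamma_i,a_0>0$ are known.
The map $\bx\mapsto\bp(\bx)$ is a bijection from $\R^n$ to $\Delta^\circ$, with inverse $x_i(\bp)=\alpha_i-\gamma_i^{-1}\ln(a_0p_i/p_0)$.
We call $\bp$ the \emph{share vector}, and let $r(\bp):=\bp^\top\bx(\bp)$ be the expected revenue from one buyer.

Buyers $t=1,\dots,m$ arrive in order.
The choice $\bz_t$ of buyer $t$ is the $i$-th unit vector if product $i$ is purchased, and $\bm0$ if nothing is.
Let $\bxi_t:=\bz_1+\dots+\bz_t$, and let $\cF_t$ denote the history $(\bz_1,\dots,\bz_t)$.
A \emph{policy} $\sigma$ selects $\bx_t$, or equivalently $\bp_t:=\bp(\bx_t)$, as a function of $\cF_{t-1}$.
Randomization does not increase any of the values below.
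For a cost function $c:[0,\infty)^n\to\R$, the expected profit is
\[
F(\sigma,c):=\E\Big[\sum_{t=1}^m\bx_t^\top\bz_t-c(\bxi_m)\Big]=\E\Big[\sum_{t=1}^mr(\bp_t)-c(\bxi_m)\Big].
\]
We compare the following problems:
\begin{align*}
\mathrm{(P)}\quad&\Vs(c):=\sup\{F(\sigma,c)\mid\sigma\text{ posts a constant price vector}\},\\
\mathrm{(DP)}\quad&\Vd(c):=\sup\nolimits_\sigma F(\sigma,c),\\
\mathrm{(AD)}\quad&\Va(c):=\sup\nolimits_{\bp\in\Delta^\circ}\{mr(\bp)-c(m\bp)\}.
\end{align*}
Problem (P) is that of \citet{HT}, written as a maximization and without price limits. Problem (AD) is their average-demand baseline.

\subsection{Assumptions}
\begin{assumption}\label{as:mono}
The cost $c$ is continuous and nondecreasing in each coordinate.
\end{assumption}
\begin{assumption}[Economies of scale]\label{as:conc}
The cost $c$ is concave.
\end{assumption}
The cost need not be separable or smooth, and it may depend on $m$.
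Under Assumption~\ref{as:conc}, Jensen's inequality shows that each constant price vector earns at least its objective value in (AD). Hence,
\begin{equation}\label{eq:order}
\Va(c)\le\Vs(c)\le\Vd(c).
\end{equation}

\begin{definition}[Value of dynamic pricing]
Let $\Gamma_m$ be the supremum of $\Vd(c)-\Vs(c)$ over the costs satisfying Assumptions~\ref{as:mono} and \ref{as:conc}.
Let $\Gamma_m^{\mathrm{tech}}(K)$ be the supremum over costs of the form
\begin{equation}\label{eq:tech}
c(\bxi)=\min_{1\le k\le K}\{f_k+(\bl^k)^\top\bxi\},\qquad f_k\in\R,\quad\bl^k\ge\bm0.
\end{equation}
Let $\Gamma_m^{\mathrm{chg}}(L)$ be defined like $\Gamma_m$, with (DP) restricted to policies for which, on every path, $\bx_{t+1}\ne\bx_t$ for at most $L$ values of $t$.
\end{definition}

\paragraph{Remark.}
All of our upper bounds compare unrestricted policies with $\Va(c)$.
They therefore remain valid when prices are restricted to a set, such as a box, that contains an optimal price vector of (AD).
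Under Assumption~\ref{as:conc}, that price vector itself achieves the stated guarantees.

\subsection{Application Examples}\label{sec:ex}
\subsubsection{Choice of a Technology or Supplier}
In \eqref{eq:tech}, the seller collects the orders and then uses the cheapest of $K$ technologies, each with a fixed cost and a vector of unit costs.
A setup cost $f$ for product $i$ is also covered, since it agrees with $f\min\{\xi_i,1\}$ on the integers.

\subsubsection{Piecewise Linear Product Costs}
\citet{HT} use $c(\bxi)=\sum_ic_i(\xi_i)$, where $c_i$ has successive slopes $\eta_i^1,\eta_i^2,\eta_i^3$ and breakpoints $l_i<u_i$.
If $\eta_i^1\ge\eta_i^2\ge\eta_i^3\ge0$, this is of the form \eqref{eq:tech} with $K=3^n$.
In their experiments, $\eta_i^1,\eta_i^3\ge\eta_i^2\ge0$, so that
\[
c_i(\xi)=\min\{\eta_i^1\xi,\ \eta_i^2(\xi-l_i)+\eta_i^1l_i\}+(\eta_i^3-\eta_i^2)\max\{\xi-u_i,0\}.
\]
The cost $c$ is then not concave, but it is a minimum of $2^n$ convex nondecreasing functions.

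\section{Main Results}
All proofs are given in Appendix~\ref{app}.

\subsection{Preliminaries}\label{sec:pre}
For unit costs $\bl\in\R^n$, define the optimal profit per buyer and an associated loss by
\[
\pi(\bl):=\sup_{\bp\in\Delta^\circ}\{r(\bp)-\bl^\top\bp\},\qquad\ell(\bl,\bq):=\pi(\bl)+\bl^\top\bq.
\]
By definition, $r(\bp)\le\ell(\bl,\bp)$.
Let $A(\bp):=-\nabla^2r(\bp)$, and let $\Sigma(\bp):=\mathrm{diag}(\bp)-\bp\bp^\top$ be the covariance of one choice.
We use the standard identities $-\nabla^2H(\bp)=\Sigma(\bp)^{-1}$ and $\bh^\top\Sigma(\bp)^{-1}\bh=\sum_{i=0}^nh_i^2/p_i$.
Let $\vartheta(\bp)$ be the largest eigenvalue of $A(\bp)\Sigma(\bp)$, that is, the maximum of $\bh^\top A(\bp)\bh/\bh^\top\Sigma(\bp)^{-1}\bh$ over $\bh\neq\bm0$.
Finally, let $G:=\sum_i1/\gamma_i$ and $\gamma_{\min}:=\min_i\gamma_i$.

The concavity and the price formula in the next lemma are well known \citep{LH,GW}.

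\begin{lemma}\label{lem:logit}
The following hold.
\begin{enumerate}
\item[(a)] $A(\bp)$ is positive definite, and $\nabla r:\Delta^\circ\to\R^n$ is a diffeomorphism. Its inverse $\bl\mapsto\bp^{\bl}$ satisfies $r(\bp^{\bl})=\ell(\bl,\bp^{\bl})$ and $\nabla\pi(\bl)=-\bp^{\bl}$.
\item[(b)] The odds $v_i:=p_i^{\bl}/p_0^{\bl}$ define a smooth bijection $\bl\mapsto\bv$ onto $(0,\infty)^n$. We have $\pi(\bl)=\sum_iv_i/\gamma_i$ and $x_i(\bp^{\bl})=\lambda_i+\pi(\bl)+1/\gamma_i$. With $\beta_i:=\alpha_i-(1+\ln a_0)/\gamma_i$,
\begin{equation}\label{eq:poisson}
\ell(\bl,\bq)=\bm\beta^\top\bq+\sum_{i=1}^n\frac{q_0v_i-q_i\ln v_i}{\gamma_i}\qquad(\bq\in\Delta).
\end{equation}
\item[(c)] At $\bp=\bp^{\bl}$, we have $\tr(A(\bp)\Sigma(\bp))=\pi(\bl)+G$ and $\vartheta(\bp)\le\pi(\bl)+1/\gamma_{\min}$. The latter is an equality if all $\gamma_i$ are equal.
\end{enumerate}
\end{lemma}

Let $\cP:=\{\bp^{\bl}\mid\bl\ge\bm0\}$ be the set of share vectors that are optimal for some nonnegative unit costs. Our constants are
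\[
\pi^*:=\pi(\bm0),\qquad\kappa:=\pi^*+G,\qquad\theta:=\sup_{\bp\in\cP}\vartheta(\bp).
\]
The revenue-maximizing prices are $x_i^*=\pi^*+1/\gamma_i$.
Since $\pi$ is decreasing, Lemma~\ref{lem:logit} gives $\theta\le\max_ix_i^*$, with equality when all $\gamma_i$ are equal.
For one product, $\kappa=\theta=x_1^*$.

\subsection{The Extremal Cost}
For $\bq,\bxi\in[0,\infty)^n$, define
\[
\bar r(\bq):=\inf_{\bl\ge\bm0}\ell(\bl,\bq),\qquad c^*(\bxi):=m\bar r(\bxi/m)=\inf_{\bl\ge\bm0}\{m\pi(\bl)+\bl^\top\bxi\}.
\]
Under $c^*$, every vector of unit costs is available, at a fixed cost that makes it exactly break even in (AD).

\begin{lemma}\label{lem:env}
The following hold.
\begin{enumerate}
\item[(a)] $\bar r$ is continuous, concave, and nondecreasing. We have $r\le\bar r$ on $\Delta^\circ$, with equality on $\cP$. For each $\bq\in(0,\infty)^n$, there is $\bp\in\cP$ with $\bp\le\bq$ and $r(\bp)=\bar r(\bq)$.
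\item[(b)] $\bar r-\theta H$ is convex on $\Delta$. Consequently, for each $\bp\in\Delta^\circ$ there is $\bg(\bp)\in\R^n$ such that
\begin{equation}\label{eq:kl}
\bar r(\bp)-\bar r(\bq)\le\bg(\bp)^\top(\bq-\bp)+\theta\KL(\bq\|\bp)\qquad(\bq\in\Delta).
\end{equation}
\end{enumerate}
\end{lemma}

In particular, $c^*$ satisfies both assumptions. The profit of a policy under this cost is
\begin{equation}\label{eq:R}
R(\sigma):=F(\sigma,c^*)=\E\Big[\sum_{t=1}^mr(\bp_t)-\inf_{\bl\ge\bm0}\sum_{t=1}^m\ell(\bl,\bz_t)\Big].
\end{equation}

\begin{proposition}\label{prop:red}
Suppose that Assumption~\ref{as:mono} holds. Then, $F(\sigma,c)\le\Va(c)+R(\sigma)$ for every policy $\sigma$.
Moreover, $\Va(c^*)=0$ and $\Vs(c^*)\le n\theta$. Hence,
\begin{equation}\label{eq:sandwich}
\sup_\sigma R(\sigma)-n\theta\le\Gamma_m\le\sup_\sigma R(\sigma).
\end{equation}
The same holds for $\Gamma_m^{\mathrm{chg}}(L)$, with the supremum over policies making at most $L$ changes.
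\end{proposition}

\subsection{Costs with Finitely Many Technologies}
The next lemma bounds the benefit of selecting a technology after seeing the sales by the entropy of the selection.

\begin{lemma}\label{lem:info}
Fix a policy. For each $j$ in a finite set, let $\bl_t^j\ge\bm0$ be a function of $\cF_{t-1}$, and let the index $J$ be a function of $\cF_m$. Then,
\[
\E\sum_{t=1}^m\big[r(\bp_t)-\ell(\bl_t^J,\bz_t)\big]\le\theta\Ent(J).
\]
If we only have $\bl_t^j\ge-s\bm1$ for some $s>0$, the inequality holds with $\pi(-s\bm1)+1/\gamma_{\min}$ in place of $\theta$.
\end{lemma}

For lower bounds, we use a seller who behaves as if the share vector were unknown, and who sets prices so that the current estimate becomes true.
With one product, this seller cuts the price after a sale and raises it after a refusal.

\begin{lemma}\label{lem:bayes}
Let $\bQ$ be a random vector in a compact subset of $\cP$. Given $\bQ$, let $\bz_1,\dots,\bz_m$ be independent choices with mean $\bQ$.
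Let $\sigma$ be the policy defined by $\bp_t:=\E[\bQ\mid\cF_{t-1}]$.
Suppose that $c(\bxi)\le m\,\ell(\nabla r(\bq),\bxi/m)$ for all $\bxi$ and all $\bq$ in the support of $\bQ$. Then,
\[
F(\sigma,c)\ge\sum_{t=1}^m\E[r(\bp_t)-r(\bQ)].
\]
\end{lemma}

\begin{theorem}\label{thm:K}
Let $c$ be the minimum of $K$ convex nondecreasing functions from $\R^n$ to $\R$. Then, for every $m$,
\[
\Vd(c)\le\Va(c)+\theta\ln K.
\]
In particular, $\Gamma_m^{\mathrm{tech}}(K)\le\theta\ln K$. Moreover, $\lim_{m\to\infty}\Gamma_m^{\mathrm{tech}}(K)=\theta\ln K$ for every $K$.
\end{theorem}

With two affine technologies, repricing is thus worth less than the price $\max_ix_i^*$ of a single unit, however large the market is.
For the nonconcave cost in Section~\ref{sec:ex}, the theorem gives $\Vd(c)\le\Va(c)+n\theta\ln2$.

\subsection{General Costs}
Applying Lemma~\ref{lem:info} to a discretization of all unit costs would charge the largest eigenvalue of $A\Sigma$ in each of the $n$ directions.
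To obtain the trace instead, we use the form \eqref{eq:poisson} of the loss.
For $\bu\ge\bm0$ and $\bv\in(0,\infty)^n$, let
\[
d(\bu,\bv):=\sum_{i=1}^n\gamma_i^{-1}\big(v_i-u_i+u_i\ln(u_i/v_i)\big)\ge0.
\]

\begin{lemma}\label{lem:path}
Let $b,\nu>0$ and $\bu\ge\bm0$.
There are forecasts $\bl_t\in\R^n$, each a function of $\cF_{t-1}$, with $\pi(\bl_t)\le b+G/(2\nu)$ and the following property.
For every sequence of choices and every $\bl$ with $\pi(\bl)\le b$ and odds $\bv$,
\[
\sum_{t=1}^m\big[\ell(\bl_t,\bz_t)-\ell(\bl,\bz_t)\big]\le\nu\,d(\bu,\bv)+\frac{b+G}2\sum_{s=0}^{m-1}\frac1{\nu+s}.
\]
\end{lemma}

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{as:mono} holds. Then, for every $m$,
\begin{equation}\label{eq:explicit}
\Vd(c)\le\Va(c)+\frac\kappa2\ln\Big(1+\frac{2m\pi^*}\kappa\Big)+\kappa.
\end{equation}
Moreover,
\[
\Gamma_m=\frac\kappa2\ln m-\kappa\ln\ln m+O(1).
\]
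The supremum of $\Vd(c)-\Va(c)$ over all costs satisfying Assumption~\ref{as:mono} has the same expansion.
\end{theorem}

The second term arises because the trace $\pi(\bl)+G$ reaches $\kappa$ only at the corner $\bl=\bm0$.
The policy in our proof keeps its prices within $O(1/\ln m)$ of $\bx^*$.

\begin{example}
Let $n=1$, $a_0=\gamma_1=1$, and $\alpha_1=2$. Then, $\pi^*=1$ and $\kappa=x_1^*=2$.
With one million buyers and any cost satisfying both assumptions, \eqref{eq:order} and \eqref{eq:explicit} bound the gain from repricing by $\ln(1+10^6)+2<16$.
This is the revenue from eight units sold at $x_1^*$.
\end{example}

\subsection{Policies with Few Price Changes}
\begin{theorem}\label{thm:L}
For each fixed $L\ge1$,
\[
\Gamma_m^{\mathrm{chg}}(L)=(L\theta+o(1))\ln\ln m.
\]
If a policy $\sigma$ can change prices only at $L$ times fixed in advance, then $F(\sigma,c)\le\Va(c)+(L+1)n\theta$ for every $m$ and every cost satisfying Assumption~\ref{as:mono}.
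\end{theorem}

The unbounded part of the gain therefore comes from the choice of \emph{when} to reprice.
The policy in the proof waits for a fluctuation of the size given by the law of the iterated logarithm, and then changes the prices to sustain it.

\section{Conclusion}
We determined how much a seller with logit demand and economies of scale can lose by committing to one price vector.
The worst-case loss is $\frac\kappa2\ln m-\kappa\ln\ln m+O(1)$, and it stays below $\theta\ln K$ when there are $K$ technologies.
This supports the static formulation of \citet{HT} for concave costs.
It also shows that, for such costs, a global solution of the average-demand problem is nearly optimal among all policies.

Our results do not provide an efficient algorithm for that nonconvex problem.
They also leave open the sharp constant for separable costs with $n\ge2$, and the size of the gain when price limits or a finite price menu exclude the solutions of (AD).

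\appendix
\section{Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:logit}}
\begin{proof}
\textbf{(a), (b)} Differentiating $r(\bp)=\sum_ip_i\big(\alpha_i-\gamma_i^{-1}\ln(a_0p_i/p_0)\big)$ gives
\begin{equation}\label{eq:deriv}
\partial_ir(\bp)=x_i(\bp)-\frac1{\gamma_i}-\sum_{j=1}^n\frac{p_j}{\gamma_jp_0},\qquad
\bh^\top A(\bp)\bh=\sum_{i=1}^n\frac{p_i}{\gamma_i}\Big(\frac{h_i}{p_i}-\frac{h_0}{p_0}\Big)^2.
\end{equation}
The quadratic form vanishes only if the ratios $h_i/p_i$, $i=0,\dots,n$, are all equal. Since $\sum_{i=0}^nh_i=0$, this forces $\bh=\bm0$.
Thus $r$ is strictly concave, and $\nabla r$ is an injective local diffeomorphism.

Given $\bl$, let $z>0$ be the unique root of $z=\sum_i(a_0\gamma_i)^{-1}e^{\gamma_i(\alpha_i-\lambda_i-z)-1}$.
Set $x_i:=\lambda_i+z+1/\gamma_i$ and $\bp:=\bp(\bx)$.
The odds of $\bp$ satisfy $\sum_iv_i/\gamma_i=z$, so $\nabla r(\bp)=\bl$ by \eqref{eq:deriv}.
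Hence, $\nabla r$ is onto, $\bp$ attains $\pi(\bl)$, and
\[
\pi(\bl)=\sum_{i=1}^np_i(z+1/\gamma_i)=(1-p_0)z+p_0z=z.
\]
Differentiating $\pi(\bl)=r(\bp^{\bl})-\bl^\top\bp^{\bl}$ gives $\nabla\pi(\bl)=-\bp^{\bl}$.
Shares and odds are in smooth bijection.
Finally, \eqref{eq:poisson} follows from $\ell(\bl,\bq)=q_0\pi(\bl)+\sum_iq_i(\lambda_i+\pi(\bl))$ and
\begin{equation}\label{eq:lambda}
\lambda_i+\pi(\bl)=x_i-1/\gamma_i=\beta_i-\gamma_i^{-1}\ln v_i.
\end{equation}

\noindent\textbf{(c)} Let $\bz$ be a choice with mean $\bp$, and let $\bh=\bz-\bp$.
Then, $h_i/p_i-h_0/p_0=\zeta_i/p_i-\zeta_0/p_0$ has second moment $1/p_i+1/p_0$.
By \eqref{eq:deriv}, $\tr(A\Sigma)=\E[\bh^\top A\bh]=G+\pi(\bl)$.

For an arbitrary $\bh$, let $y_i:=h_i/p_i$. By the Cauchy--Schwarz inequality,
\[
(y_i-y_0)^2\le\big(\pi(\bl)+1/\gamma_{\min}\big)\big(\gamma_{\min}y_i^2+y_0^2/\pi(\bl)\big).
\]
Multiply by $p_i/\gamma_i$, sum over $i\ge1$, and use $\sum_ip_i/\gamma_i=p_0\pi(\bl)$.
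This gives $\bh^\top A\bh\le(\pi(\bl)+1/\gamma_{\min})\sum_{i=0}^np_iy_i^2$, which is the bound on $\vartheta$.
If $\gamma_i=\gamma$ for all $i$, the direction $\bh=\bp$ gives the ratio $1/(\gamma p_0)=\pi(\bl)+1/\gamma$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:env}}
\begin{proof}
\textbf{(a)} Since $\pi>0$, we have $0\le\bar r\le\pi^*$.
As an infimum of nondecreasing affine functions, $\bar r$ is nondecreasing, concave, and upper semicontinuous.
A finite concave function on a polyhedron is lower semicontinuous \citep[Theorem 10.2]{Rock}, so $\bar r$ is continuous.
The inequality $r\le\bar r$ follows from $r(\bp)\le\ell(\bl,\bp)$, and equality on $\cP$ follows from Lemma~\ref{lem:logit}(a).

For $\bq\in(0,\infty)^n$, the function $\ell(\cdot,\bq)$ is coercive on $\{\bl\ge\bm0\}$ and has a minimizer $\bl$.
The optimality conditions are $\bp^{\bl}\le\bq$ and $\bl^\top(\bq-\bp^{\bl})=0$.
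Therefore, $\bar r(\bq)=\ell(\bl,\bp^{\bl})=r(\bp^{\bl})$.

\noindent\textbf{(b)} Fix $\bq\in\Delta^\circ$ and a direction $\bh$, and take $\bp\le\bq$ from (a).
For $i\ge1$, let $w_i:=p_i/q_i\in(0,1]$ and $h_i':=w_ih_i$. Let $w_0:=0$.
Then, $p_0=\sum_{i=0}^n(1-w_i)q_i$ and $h_0'=\sum_{i=0}^n(1-w_i)h_i$.
The Cauchy--Schwarz inequality gives $(h_0')^2/p_0\le\sum_{i=0}^n(1-w_i)h_i^2/q_i$.
Adding $(h_i')^2/p_i=w_ih_i^2/q_i$ for $i\ge1$, and using $\bp\in\cP$, we obtain
\[
(\bh')^\top A(\bp)\bh'\le\theta\,(\bh')^\top\Sigma(\bp)^{-1}\bh'\le\theta\,\bh^\top\Sigma(\bq)^{-1}\bh.
\]
For small $s$, we have $\bp\pm s\bh'\in\Delta^\circ$ and $\bp\pm s\bh'\le\bq\pm s\bh$.
Thus $\bar r(\bq\pm s\bh)\ge r(\bp\pm s\bh')$, with equality at $s=0$. Hence,
\[
\liminf_{s\to0}\frac{\bar r(\bq+s\bh)+\bar r(\bq-s\bh)-2\bar r(\bq)}{s^2}\ge-\theta\,\bh^\top\Sigma(\bq)^{-1}\bh=\theta\,\bh^\top\nabla^2H(\bq)\bh.
\]
The continuous function $\bar r-\theta H$ therefore has a nonnegative lower second symmetric derivative along every segment in $\Delta^\circ$.
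Such a function is convex: after adding $\varepsilon\|\bq\|^2$, its difference from a chord has no interior maximum, and we can let $\varepsilon\downarrow0$.
Convexity extends to $\Delta$ by continuity.
Inequality \eqref{eq:kl} follows from the subgradient inequality at $\bp$ and the identity $H(\bp)-H(\bq)=\KL(\bq\|\bp)-\nabla H(\bp)^\top(\bq-\bp)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:red}}
\begin{proof}
The value $\Va(c)$ is finite because it is at most $m\pi^*-c(\bm0)$.
For $\bxi\in(0,\infty)^n$, apply Lemma~\ref{lem:env}(a) to $\bq=\bxi/m$. This gives
\[
c(\bxi)\ge c(m\bp)\ge mr(\bp)-\Va(c)=c^*(\bxi)-\Va(c).
\]
By continuity, $c\ge c^*-\Va(c)$ on $[0,\infty)^n$, which proves the first claim.
Lemma~\ref{lem:env}(a) also gives $\Va(c^*)=0$.

Let $\hat\bp_t$ be the average of $t$ independent choices with mean $\bp$. Bounding the relative entropy by the $\chi^2$-divergence yields
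\begin{equation}\label{eq:chi}
t\,\E\KL(\hat\bp_t\|\bp)\le\sum_{i=0}^n\frac{p_i(1-p_i)}{p_i}=n.
\end{equation}
By $r\le\bar r$, \eqref{eq:kl}, and \eqref{eq:chi}, a constant share vector earns at most $n\theta$ under $c^*$.
The lower bound in \eqref{eq:sandwich} follows by taking $c=c^*$. The upper bound follows from the first claim and \eqref{eq:order}.
Both arguments apply to any class of policies.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:info}}
\begin{proof}
Let $\bQ_t:=\E[\bz_t\mid\cF_{t-1},J]$, so that $\E[\bQ_t\mid\cF_{t-1}]=\bp_t$.
Since $\ell$ is affine in its second argument and $\bl_t^J\ge\bm0$,
\[
\E\,\ell(\bl_t^J,\bz_t)=\E\,\ell(\bl_t^J,\bQ_t)\ge\E\,\bar r(\bQ_t).
\]
By Lemma~\ref{lem:env} and the conditional Jensen inequality,
\[
\E[r(\bp_t)-\ell(\bl_t^J,\bz_t)]\le\E[\bar r(\bp_t)-\bar r(\bQ_t)]\le\theta\,\E[H(\bp_t)-H(\bQ_t)]=\theta\,I(J;\bz_t\mid\cF_{t-1}).
\]
By the chain rule, the mutual informations sum to $I(J;\cF_m)=\Ent(J)$.

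For the second statement, replace every $\alpha_i$ by $\alpha_i+s$ and every $\bl_t^j$ by $\bl_t^j+s\bm1$, keeping the share vectors.
The revenue becomes $r(\bp)+s\bm1^\top\bp$, and the profit function becomes $\pi(\cdot-s\bm1)$.
Each summand changes by $s\bm1^\top(\bp_t-\bz_t)$, which has mean zero.
By Lemma~\ref{lem:logit}(c), the constant $\theta$ of the new model is at most $\pi(-s\bm1)+1/\gamma_{\min}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:bayes}}
\begin{proof}
In the mixture model, $\E[\bz_t\mid\cF_{t-1}]=\bp_t\in\Delta^\circ$.
The choices therefore have the same joint law as under the policy $\sigma$, and we can compute $F(\sigma,c)$ in the mixture model.
There, $\E[c(\bxi_m)\mid\bQ]\le m\,\ell(\nabla r(\bQ),\bQ)=mr(\bQ)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:K}}
\begin{proof}
\textbf{Upper bound.} Write $c=\min_kc^k$.
The convex function $\bp\mapsto(c^k(m\bp)+\Va(c))/m$ is finite on $\R^n$ and dominates the concave function $r$ on $\Delta^\circ$.
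By the separation theorem, some affine function $b_k+(\bl^k)^\top\bp$ lies below the former on $\R^n$ and above $r$ on $\Delta^\circ$.
The second property gives $b_k\ge\pi(\bl^k)$.
Letting $p_i\to-\infty$ in the first and using the monotonicity of $c^k$ gives $\bl^k\ge\bm0$. Thus,
\[
c^k(\bxi_m)\ge\sum_{t=1}^m\ell(\bl^k,\bz_t)-\Va(c).
\]
Apply Lemma~\ref{lem:info} with $J$ an index minimizing $c^k(\bxi_m)$, and use $\Ent(J)\le\ln K$.
The bound on $\Gamma_m^{\mathrm{tech}}(K)$ then follows from \eqref{eq:order}.

\medskip\noindent\textbf{Lower bound.} Let $K\ge2$ and $0<\theta'<\theta$.
By continuity, $\vartheta(\bp^{\bl})>\theta'$ for some $\bl\in(0,\infty)^n$, and this share vector is interior to $\cP$.
On a short segment $S\subset\cP$ through it, in a direction attaining $\vartheta$, the function $r-\theta'H$ has a negative second derivative.
Choose distinct $\bq^1,\dots,\bq^K\in S$, independently of $m$, and set
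\[
\bl^k:=\nabla r(\bq^k)\ge\bm0,\qquad c(\bxi):=\min_k\{m\pi(\bl^k)+(\bl^k)^\top\bxi\}.
\]
Let $\bQ$ be uniform on these $K$ points. Lemma~\ref{lem:bayes} and Jensen's inequality on $S$ give
\[
\Vd(c)\ge\theta'\sum_{t=1}^m\E[H(\bp_t)-H(\bQ)]=\theta'I(\bQ;\cF_m).
\]
By the law of large numbers, $\bQ$ can be identified from $\cF_m$ with error probability tending to zero.
Fano's inequality then gives $I(\bQ;\cF_m)\to\ln K$.

It remains to show that $\Vs(c)\le o(1)$.
Fix a constant share vector $\bp$, and let $\bZ:=\bxi_m-m\bp$ and $D_k:=\ell(\bl^k,\bp)-r(\bp)\ge0$.
The function $\pi$ is strictly convex, since its Hessian is $A^{-1}$.
Using $r(\bp)\le\ell((\bl^j+\bl^k)/2,\bp)$, we find $\varepsilon>0$, independent of $\bp$ and $m$, such that
\[
D_j+D_k\ge\pi(\bl^j)+\pi(\bl^k)-2\pi\big((\bl^j+\bl^k)/2\big)\ge2\varepsilon\qquad(j\ne k).
\]
Let $j$ minimize $D_j$, so that $D_k\ge\varepsilon$ for $k\ne j$.
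Since $\E\bZ=\bm0$, the profit of $\bp$ equals
\[
\E\max_k\big\{(\bl^j-\bl^k)^\top\bZ-mD_k\big\}\le\sum_{k\ne j}\E\max\big\{(\bl^j-\bl^k)^\top\bZ-m\varepsilon,\,0\big\}.
\]
We have $\max\{y-m\varepsilon,0\}\le y^4/(m\varepsilon)^3$, and $\E\|\bZ\|^4=O(m^2)$ uniformly in $\bp$.
Hence, $\Vs(c)\le O(1/m)$. Letting $\theta'\uparrow\theta$ completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:path}}
\begin{proof}
The term $\bm\beta^\top\bq$ in \eqref{eq:poisson} cancels in the claimed inequality, so we omit it from all losses.
For a vector of counts $\bN=(N_0,\dots,N_n)\ge\bm0$, the total loss of the odds $\bv$ is
\[
\mathcal L(\bv,\bN):=\sum_{i=1}^n\gamma_i^{-1}(N_0v_i-N_i\ln v_i).
\]
For $N_0>0$, let $Y:=\sum_{i=1}^nN_i/\gamma_i$ and $\tau:=\max\{N_0,Y/b\}$.
Let $\Phi(\bN)$ be the value of $\mathcal L(\cdot,\bN)$ at $v_i=N_i/\tau$.
If all counts are positive, this point minimizes the convex function $\mathcal L(\cdot,\bN)$ subject to $\sum_iv_i/\gamma_i\le b$, with Lagrange multiplier $\tau-N_0$.
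By continuity in $\bN$,
\begin{equation}\label{eq:Phi}
\Phi(\bN)\le\mathcal L(\bv,\bN)\quad\text{whenever }\textstyle\sum_iv_i/\gamma_i\le b,
\end{equation}
also when some of $N_1,\dots,N_n$ vanish. Substitution gives
\[
\Phi(\bN)=\psi(N_0,Y)-\sum_{i=1}^n\frac1{\gamma_i}\int_0^{N_i}\ln s\,ds,\qquad
\psi(N_0,Y):=\begin{cases}Y\ln N_0,&Y\le bN_0,\\ bN_0+Y\ln(Y/b)-Y,&Y>bN_0.\end{cases}
\]
The function $\psi$ is continuously differentiable, with $\partial_Y\psi=\ln\tau$ and $\partial_{N_0}\psi=\min\{b,Y/N_0\}$.

Start from $\bN^0:=(\nu,\nu\bu)$. After each buyer, add one to $N_i$ for a purchase of product $i$, or to $N_0$ for a non-purchase.
Given the current counts, forecast the vector $\bl_t$ whose odds are $(N_i+\frac12)/\tau$.
With $z:=Y/\tau=\min\{b,Y/N_0\}$, we have $\pi(\bl_t)=z+G/(2\tau)\le b+G/(2\nu)$.

If product $i$ is purchased, the loss is $\gamma_i^{-1}(\ln\tau-\ln(N_i+\frac12))$.
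The function $\psi$ changes by at least $\gamma_i^{-1}\ln\tau$, because $\tau$ is nondecreasing in $Y$.
Moreover, $\int_{N_i}^{N_i+1}\ln s\,ds\le\ln(N_i+\frac12)$ by concavity.
The loss is therefore at most the change in $\Phi$.

If nothing is purchased, the loss is $z+G/(2\tau)$, while the change in $\Phi$ is
\[
\int_0^1\min\Big\{b,\frac Y{N_0+s}\Big\}ds\ge z\int_0^1\frac{N_0}{N_0+s}\,ds\ge z-\frac b{2N_0}.
\]
The loss exceeds this change by at most $(b+G)/(2N_0)$.
At successive non-purchases, $N_0$ equals $\nu,\nu+1,\dots$.

Let $\bN'$ count the $m$ actual choices. The total loss of the forecasts is at most
\[
\Phi(\bN^0+\bN')-\Phi(\bN^0)+\frac{b+G}2\sum_{s=0}^{m-1}\frac1{\nu+s}.
\]
By \eqref{eq:Phi}, $\Phi(\bN^0+\bN')\le\mathcal L(\bv,\bN')+\mathcal L(\bv,\bN^0)$, and $\mathcal L(\bv,\bN')$ is the total loss of $\bl$.
Finally, $\bu$ minimizes $\mathcal L(\cdot,\bN^0)$ over all nonnegative vectors, so
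\[
\mathcal L(\bv,\bN^0)-\Phi(\bN^0)\le\mathcal L(\bv,\bN^0)-\mathcal L(\bu,\bN^0)=\nu\,d(\bu,\bv).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
By Proposition~\ref{prop:red}, the supremum of $\Vd(c)-\Va(c)$ equals $\sup_\sigma R(\sigma)$, which is within $n\theta$ of $\Gamma_m$.
It suffices to estimate this quantity.

\medskip\noindent\textbf{The explicit bound.}
Apply Lemma~\ref{lem:path} with $b=\pi^*$, $\bu=\bm0$, and $\nu=\frac12+\kappa/(2\pi^*)$.
Every $\bl\ge\bm0$ satisfies $d(\bm0,\bv)=\pi(\bl)\le\pi^*$.
Since $\E\,r(\bp_t)\le\E\,\ell(\bl_t,\bp_t)=\E\,\ell(\bl_t,\bz_t)$, formula \eqref{eq:R} gives
\[
R(\sigma)\le\nu\pi^*+\frac\kappa2\sum_{s=0}^{m-1}\frac1{\nu+s}\le\kappa+\frac\kappa2\int_{\nu-1/2}^{\nu-1/2+m}\frac{ds}s.
\]
The last step uses $\pi^*\le\kappa$ and the convexity of $1/s$. This proves \eqref{eq:explicit}.

Below, $m$ is large and $\Lambda:=\ln m-2\ln\ln m\ge\frac12\ln m$. The constants $C,C_1,C_2,C_3$ depend only on the demand parameters.

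\medskip\noindent\textbf{The sharp upper bound.}
For $\bl\ge\bm0$, let $\delta(\bl):=\pi^*-\pi(\bl)$.
The partial derivatives of $\delta$ are continuous and positive.
Hence, there is $\delta_0\in(0,\pi^*)$ such that $\delta(\bl)\ge2\delta_0\min\{\lambda_i,1\}$ for every $i$.
Let $\bv^*$ be the odds at $\bl=\bm0$.
As a function of $\bl\in\R^n$, the quantity $d(\bv^*,\bv)$ is smooth and nonnegative, and it vanishes at $\bm0$. Therefore,
\begin{equation}\label{eq:quad}
d(\bv^*,\bv)\le C_1\delta(\bl)^2\quad\text{if }\bl\ge\bm0\text{ and }\delta(\bl)\le\delta_0.
\end{equation}

Let $j_0:=\lfloor\delta_0\ln m\rfloor$.
Assign $\bl\ge\bm0$ to class $j=\lfloor\delta(\bl)\ln m\rfloor$ if $\delta(\bl)\le\delta_0$, and to class $j_0+1$ otherwise.
For $0\le j\le j_0$, let $\bl_t^j$ be the forecasts of Lemma~\ref{lem:path} with
\[
b=\pi^*-\frac j{\ln m},\qquad\nu=1+\frac{(\ln m)^2}{(j+1)^2},\qquad\bu=\bv^*.
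\]
For $\bl$ in class $j$, \eqref{eq:quad} gives $\nu d(\bv^*,\bv)\le C_1(\delta_0^2+1)$. Moreover,
\[
\sum_{s=0}^{m-1}\frac1{\nu+s}\le\ln\Big(1+\frac m{\nu-1}\Big)\le\Lambda+\ln2+2\ln(j+1).
\]
Since $b+G=\kappa-j/\ln m$, it follows that
\begin{equation}\label{eq:class}
\sum_{t=1}^m\big[\ell(\bl_t^j,\bz_t)-\ell(\bl,\bz_t)\big]\le\frac\kappa2\Lambda-\frac j4+\kappa\ln(j+1)+C_2\le\frac\kappa2\Lambda-\frac j8+C_3.
\end{equation}
For $j=j_0+1$, use $b=\pi^*-\delta_0$, $\nu=1$, and $\bu=\bm0$.
The left side of \eqref{eq:class} is then at most $\pi^*+\frac12(\kappa-\delta_0)(1+\ln m)$.
For large $m$, this is also at most the right side of \eqref{eq:class}, because $j\le\delta_0\ln m+1$.

For each sequence of choices, select $\bl\ge\bm0$ within $1$ of the infimum in \eqref{eq:R}, and let $J$ be its class.
All forecasts satisfy $\pi(\bl_t^j)\le\pi^*+G/2$.
By \eqref{eq:lambda} and $v_i\le\gamma_i\pi$, their coordinates are bounded below independently of $m$.
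The second part of Lemma~\ref{lem:info} thus applies with a constant $\tilde\theta$ independent of $m$. Together with \eqref{eq:class}, it gives
\[
R(\sigma)\le\frac\kappa2\Lambda+C_3+1+\tilde\theta\Ent(J)-\frac{\E J}8.
\]
By the Gibbs inequality, the sum of the last two terms is at most $\tilde\theta\ln\sum_{j\ge0}e^{-j/(8\tilde\theta)}=O(1)$.

\medskip\noindent\textbf{The lower bound.}
Let $\rho:=1/\ln m$ and $\bp^*:=\bp^{\bm0}$, and write $A_*:=A(\bp^*)$ and $\Sigma_*:=\Sigma(\bp^*)$.
Let $s$ be a Lipschitz constant of $\nabla r$ near $\bp^*$.
Let $\cB$ be the closed ball of radius $\rho$ centered at $\bq^\circ:=\bp^{s\rho\bm1}$.
Then, $\cB$ lies within $O(\rho)$ of $\bp^*$, and $\nabla r\ge\bm0$ on $\cB$, so $\cB\subset\cP$.

Let $\bQ$ have density proportional to $(1-\|\bq-\bq^\circ\|^2/\rho^2)^2$ on $\cB$.
This density is continuously differentiable on $\R^n$, and its Fisher information matrix $I_0$ has norm $O(\rho^{-2})$.
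For a suitable $C$ and all $\bq\in\cB$,
\[
A(\bq)\succeq(1-C\rho)A_*,\qquad\Sigma(\bq)^{-1}\preceq(1+C\rho)\Sigma_*^{-1},\qquad I_0\preceq C\rho^{-2}\Sigma_*^{-1}.
\]
Use the policy $\sigma$ of Lemma~\ref{lem:bayes}; its hypothesis holds for $c^*$.
Let $\bm S$ be the gradient in $\bq$ of the log joint density of $(\bQ,\cF_{t-1})$.
Integration by parts gives $\E[(\bp_t-\bQ)\bm S^\top]=\mathrm{Id}$, and we have $\E[\bm S\bm S^\top]=(t-1)\E[\Sigma(\bQ)^{-1}]+I_0$.
The matrix Cauchy--Schwarz inequality now yields the van Trees bound \citep{GL}
\[
\E[(\bp_t-\bQ)(\bp_t-\bQ)^\top]\succeq\big(\E[\bm S\bm S^\top]\big)^{-1}\succeq\frac{\Sigma_*}{(1+C\rho)(t-1+C\rho^{-2})}.
\]
Both $\bp_t$ and $\bQ$ lie in $\cB$. Expand $r(\bQ)$ around $\bp_t$.
The linear term has mean zero, since $\bp_t=\E[\bQ\mid\cF_{t-1}]$. Hence,
\[
\E[r(\bp_t)-r(\bQ)]\ge\frac{1-C\rho}2\,\E[(\bp_t-\bQ)^\top A_*(\bp_t-\bQ)]\ge\frac{(1-2C\rho)\tr(A_*\Sigma_*)}{2(t-1+C\rho^{-2})}.
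\]
The trace equals $\kappa$ by Lemma~\ref{lem:logit}(c). Summing over $t$ gives
\[
R(\sigma)\ge\frac\kappa2(1-2C\rho)\ln\frac{m\rho^2}C\ge\frac\kappa2\Lambda-O(1).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:L}}
\begin{proof}
By Proposition~\ref{prop:red}, it suffices to estimate $R(\sigma)$.

\medskip\noindent\textbf{Upper bound.}
The times of the price changes are stopping times. They divide the buyers into $L+1$ phases, some possibly empty; empty phases contribute zero below.
Let phase $k$ have length $m_k$, share vector $\bp^{(k)}$, and average choice $\hat\bq_k$.
By concavity, $c^*(\bxi_m)\ge\sum_km_k\bar r(\hat\bq_k)$.
Apply \eqref{eq:kl} in each phase.
The linear terms add up to $\sum_t\bg(\bp_t)^\top(\bz_t-\bp_t)$, which has mean zero. Thus,
\begin{equation}\label{eq:phases}
R(\sigma)\le\theta\sum_{k=1}^{L+1}\E\big[m_k\KL(\hat\bq_k\|\bp^{(k)})\big].
\end{equation}
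If the length of a phase is known when it starts, its expectation in \eqref{eq:phases} is at most $n$ by \eqref{eq:chi}.
Splitting at the prescribed times proves the statement about fixed times.

In general, the length of phase $L+1$ is known when it starts.
Conditioning on the start of each other phase gives $R(\sigma)\le\theta(LM+n)$, where
\[
M:=\sup_{\bp\in\Delta^\circ}\E\max_{1\le t\le m}t\KL(\hat\bp_t\|\bp)
\]
and $\hat\bp_t$ is the running average of independent choices with mean $\bp$.
We bound $M$ by the reverse-martingale method of \citet{MR}.
\citet{Agrawal} proved that, for an alphabet of size $n+1$, every $t\ge1$, and every $s\in(0,1)$,
\[
\E\exp\big(s\,t\KL(\hat\bp_t\|\bp)\big)\le(1-s)^{-n}.
\]
Fix $s$, and let $t_j:=\lceil s^{-j}\rceil$ for the $O(\ln m)$ integers $j\ge0$ with $s^{-j}\le m$.
The sequence $\hat\bp_t$ is a reverse martingale, and $\exp(s\,t_j\KL(\cdot\|\bp))$ is convex. By Doob's inequality,
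\[
\Pr\Big(\max_{t_j\le t\le m}s\,t_j\KL(\hat\bp_t\|\bp)\ge y\Big)\le(1-s)^{-n}e^{-y}.
\]
Every $t\le m$ satisfies $t_j\le t\le t_j/s$ for some $j$.
A union bound over $j$ and integration over $y$ give $s^2M\le\ln\ln m+O(1)$, where the constant depends on $s$ and $n$.
Letting $s\uparrow1$ gives $M\le(1+o(1))\ln\ln m$.

\medskip\noindent\textbf{Lower bound.}
Fix $0<\theta''<\theta'<\theta$, and choose an interior point $\bp^\circ$ of $\cP$ with $\vartheta(\bp^\circ)>\theta'$.
At this point, let $\bu$ be a unit eigenvector of $A^{1/2}\Sigma A^{1/2}$ for the largest eigenvalue, and set $\bw:=sA^{1/2}\bu$ with $s<1$ close to $1$.
There is a closed ball $\cB\subset\cP$ centered at $\bp^\circ$ on which
\begin{equation}\label{eq:w}
A(\bp)\succeq\bw\bw^\top,\qquad\bw^\top\Sigma(\bp)\bw\ge\theta'.
\end{equation}

Let $T_k:=m^{k/(L+2)}$. The policy starts with the share vector $\bp^\circ$.
While its share vector is $\bp$, it monitors $\bZ_t:=\bxi_t-t\bp$.
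For $k=1,\dots,L$, it makes its $k$-th change after the first buyer $t\in(T_k,T_{k+1}]$ for whom
\begin{equation}\label{eq:trigger}
\|\bZ_t\|\le t^{2/3}\quad\text{and}\quad\bw^\top\bZ_t\ge\sqrt{2\theta''t\ln\ln m}.
\end{equation}
The new share vector is $\bxi_t/t$. If there is no such buyer, the policy makes no further changes.
Each change moves the share vector by at most $T_1^{-1/3}$, so all share vectors lie in $\cB$ for large $m$.
If a phase with share vector $\bp$ starts after buyer $\tau$, then $\bxi_\tau=\tau\bp$. During that phase, $\bZ_t=\sum_{i=\tau+1}^t(\bz_i-\bp)$ is therefore a centered random walk.

We first compute the gain from one change.
Let $U_0:=0$ and $U_t:=\sum_{i\le t}r(\bp_i)-t\bar r(\bxi_t/t)$, so that $R(\sigma)=\E U_m$.
For a phase consisting of buyers $\tau+1,\dots,t$, the equality $\bar r(\bp)=r(\bp)$ gives
\[
U_t-U_\tau=t\big[\ell(\nabla r(\bp),\bxi_t/t)-\bar r(\bxi_t/t)\big]-\nabla r(\bp)^\top\bZ_t.
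\]
Summed over the phases, the last terms form a martingale sum with mean zero.
The first term is nonnegative by the definition of $\bar r$.
If the phase ends with a change, then $\bxi_t/t\in\cB$, and the bracket is the gap at $\bxi_t/t$ between $r$ and its tangent at $\bp$.
By \eqref{eq:w} and \eqref{eq:trigger}, the first term is then at least $(\bw^\top\bZ_t)^2/(2t)\ge\theta''\ln\ln m$. Therefore,
\begin{equation}\label{eq:count}
R(\sigma)\ge\theta''\ln\ln m\cdot\E[\text{number of changes}].
\end{equation}

It remains to show that each change occurs with probability $1-o(1)$.
Condition on the start of phase $k\le L$ at a time $\tau\le T_k$ with share vector $\bp\in\cB$, and continue its random walk indefinitely.
All estimates below are uniform in $\tau$ and $\bp$.
Let $g:=\lceil(\ln\ln m)^2\rceil$ and $t_j:=\lceil T_k\rceil g^j$.
The number of indices $j\ge1$ with $t_j\le T_{k+1}$ is $(\ln m)^{1-o(1)}$.
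For each of them, the Chebyshev and Hoeffding inequalities give
\[
\Pr\big(\|\bZ_{t_j}\|>t_j^{2/3}\big)\le T_1^{-1/3},\qquad\Pr\big(|\bw^\top\bZ_{t_{j-1}}|>\sqrt{t_j}\big)\le2e^{-\Omega(g)}.
\]
With probability $1-o(1)$, none of these events occurs.

The increments $\bw^\top(\bZ_{t_j}-\bZ_{t_{j-1}})$ are independent and have variances at least $\theta't_j(1-1/g)$.
By the Berry--Esseen theorem, whose error here is $O(T_1^{-1/2})$, each exceeds $\sqrt{t_j}\,(1+\sqrt{2\theta''\ln\ln m})$ with probability at least $(\ln m)^{-\theta''/\theta'-o(1)}$.
Since $\theta''<\theta'$, at least one of them does so with probability $1-o(1)$.
Then \eqref{eq:trigger} holds at the corresponding $t_j$, so the $k$-th change occurs no later than that time.

Thus all $L$ changes occur with probability $1-o(1)$, and \eqref{eq:count} gives $R(\sigma)\ge(L\theta''-o(1))\ln\ln m$.
Letting $\theta''\uparrow\theta$ completes the proof.
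\end{proof}

\end{document}
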